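# Sublinear Time Symmetric Tensor Decomposition Without Orthogonality: The Exact Exponent for Entrywise Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Woodruff and Zhang (NIPS 2016) showed that some symmetric tensors can be decomposed without reading most of their entries. They need orthogonal components, together with even order, rank at most two, or control of the slice norms. We determine what symmetry gives by itself.

Fix an order $p$ and a rank $k$, and let $s=\min\{p,\,1+\lfloor\log_2k\rfloor\}$. We give a deterministic algorithm that approximates any symmetric tensor of dimension $n$ using $O(n^s)$ entries and arithmetic operations. Its largest entrywise error is within a constant factor, depending on $p$ and $k$, of the best achievable with symmetric rank $k$. The output is a Tucker decomposition whose core has dimension at most $k$. It can be converted to rank $k$ with arbitrarily small additional additive error.

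Every randomized algorithm with any finite approximation factor needs $\Omega(n^s)$ entries. Hence sublinear time is possible exactly when $k<2^{p-1}$. For tensors symmetric within each of $q$ groups of modes, the exponent is $\min\{p,\,q+\lfloor\log_2k\rfloor\}$. The main ingredient is a proof that $x_1x_2\cdots x_d$ has border Waring rank $2^{d-1}$.

## 1 Introduction

Symmetric tensors store the higher moments of a distribution. Writing such a tensor as $\sum_{r=1}^k\lambda_rv_r^{\otimes p}$ is the central step in spectral algorithms for topic models, mixtures and other latent variable models [2]. The answer consists of about $nk$ numbers, while the input has order $n^p$ entries. For the fastest general methods, including sketching [23] and simultaneous diagonalization [14], one pass over the input is already a major cost.

Song, Woodruff and Zhang [21] asked whether this pass can be avoided. Without symmetry it cannot, because a rank-one tensor may have a single nonzero entry. With symmetry, they found that entries with repeated indices can reveal where the mass lies. They used these entries to estimate slice norms and then ran the tensor power method with importance sampling. For orthonormal $v_r$, positive $\lambda_r$ that are not too small, and small noise, they obtained time $n^{p-c}$ for some $c>0$ when $p$ is even, or when $p=3$ and $k\le2$. The difficulty in going further is that components can cancel on the entries being inspected.

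This leaves a basic question: how much can cancellation hide? Orthogonality is not a harmless assumption here. It is usually arranged by whitening, a dense change of basis after which individual entries are no longer cheap to read.

### 1.1 Our Contributions

We answer the question for entrywise error, for every fixed order and rank. We assume nothing about the components. They may be linearly dependent, nearly parallel, or concentrated on a few coordinates, and their weights may have any signs and sizes.

**Symmetric Tensors:** Let $\mathrm{OPT}_k(\mathbf T)$ be the infimum of $\|\mathbf T-\mathbf T^*\|_\infty$ over all $\mathbf T^*=\sum_{r=1}^k\lambda_rv_r^{\otimes p}$. We show that finding $\widehat{\mathbf T}$ with
$$\|\mathbf T-\widehat{\mathbf T}\|_\infty\le C_{p,k}\cdot\mathrm{OPT}_k(\mathbf T),$$
for a suitable constant $C_{p,k}$, has query and time complexity
$$\Theta\big(n^{\min\{p,\;1+\lfloor\log_2k\rfloor\}}\big)$$
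(Theorems 5 and 9). Rank 1 costs $n$, ranks 2 and 3 cost $n^2$, ranks 4 to 7 cost $n^3$, and so on until the input size is reached. Below that point the exponent does not depend on the order.

To see the mechanism, take $p=3$. For $k=1$ we have $\mathbf T_{a,b,c}^3=\mathbf T_{a,a,a}\mathbf T_{b,b,b}\mathbf T_{c,c,c}$, so the diagonal bounds every entry. For $k=4$, the tensor
$$\tfrac14\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'\,(e_a+\sigma e_b+\sigma'e_c)^{\otimes3}$$
vanishes except at the permutations of $(a,b,c)$. Finding this spike takes $\Omega(n^3)$ queries.

In general, a spike on $d$ distinct indices can be approached by tensors of rank $2^{d-1}$. We prove that tensors of smaller rank stay a fixed distance away from it (Theorem 2). It follows that the largest entry of a rank-$k$ tensor can be found, up to a constant factor, among the entries with at most $1+\lfloor\log_2k\rfloor$ distinct indices. The same holds for the residuals arising in Gaussian elimination (Lemma 3). We can therefore imitate complete pivoting without searching the whole tensor.

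**Asymmetric Tensors:** Suppose the modes fall into $q$ groups, with symmetry only inside each group. We prove all of the above in this setting, with exponent $\min\{p,\,q+\lfloor\log_2k\rfloor\}$. The case $q=p$ is the impossibility noted in [21]. Whenever sublinear time is possible, adaptivity saves exactly a factor of $n$ in queries (Theorem 10).

**Other Norms:** In Frobenius or spectral norm, a constant-factor approximation needs $\Omega(n^p)$ queries even for symmetric tensors and $k=1$ (Remark 11). The entrywise guarantee nevertheless handles the spectral noise level $\|\mathbf E\|_2=O(n^{-(p-1)/2})$ considered in [21]. At this level we recover any symmetric rank-$k$ tensor to Frobenius error $O(\delta)$ in time $O(n^s+n^2\delta^{-2}\log^2n)$, for $\sqrt{\log n/n}\le\delta\le1$ (Theorem 7). For $p=3$ and constant $\delta$, this is nearly quadratic time for all $k\le3$, with no orthogonality.

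Our results are theoretical. The constant $C_{p,k}$ given by the proof is very large, and we report no experiments. The even-order theorem of [21] allows the rank to grow with $n$. Our lower bound shows that this requires assumptions such as theirs.

**Previous Algorithms and Techniques:** Adaptive tensor completion [15, 13] reads few entries but assumes incoherence. Reconstruction algorithms for constant rank [6] evaluate the associated polynomial at arbitrary points, and one such evaluation can involve every entry. Our algorithm is a form of cross approximation [5, 19], and the triangular matrix argument in Lemma 4 is modeled on the analysis of complete pivoting [8]. What we add is a small search set that provably contains a good pivot.

It is known from polynomial identity testing [1, 11] that a nonzero sum of $k$ $p$-th powers of linear forms has a monomial in $O(\log(pk))$ variables. We borrow from this work the idea of isolating an extreme monomial. We need the exact number of variables, stability under noise, and a version for residuals.

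These requirements lead to *border* rank, the least rank of tensors converging to a given one. Ranestad and Schreyer [20] proved that $x_1\cdots x_d$ has Waring rank $2^{d-1}$. Ordinary flattenings show that its border rank is at least $\binom d{\lfloor d/2\rfloor}$ [17]. Oeding [18] announced the value $2^{d-1}$ using Young flattenings, but that argument was later reported to be incomplete (see [7]). We know of no complete earlier proof. Ours applies the vector bundle flattenings of Landsberg and Ottaviani [16] to a known Ulrich bundle on the quadratic Veronese variety [10, 9, 4], written out in coordinates.

**Notation** Fix positive integers with $p_1+\dots+p_q=p$. Let $I=I_1\sqcup\dots\sqcup I_q$ be a finite set with one variable $z_i$ for each $i\in I$. For the input tensor, each group $I_l$ has $n$ elements.

An *index* is a vector $\alpha\in\mathbb Z_{\ge0}^I$ whose coordinates in $I_l$ sum to $p_l$ for each $l$. A *tensor* is a family of real numbers $\mathbf T_\alpha$, and a query returns one of them. This is the same as an order-$p$ array that is symmetric within each group of modes, with $\alpha$ recording how often each coordinate occurs. Symmetric tensors are the case $q=1$.

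We view $\mathbf T$ as a linear functional on polynomials of degree $p_l$ in each group, by setting $\mathbf T(z^\alpha)=\mathbf T_\alpha$. It has *rank at most $k$* if
$$\mathbf T(P)=\sum_{r=1}^k\lambda_rP(v_r)\quad\text{for all such }P,$$
for some $\lambda_r\in\mathbb R$ and $v_r\in\mathbb R^I$. Let $\|\mathbf T\|_\infty=\max_\alpha|\mathbf T_\alpha|$, and let $\mathrm{OPT}_k(\mathbf T)$ be the distance in this norm to the tensors of rank at most $k$.

The *spike* $\mathbf e_\alpha$ has entry 1 at $\alpha$ and 0 elsewhere. For $J\subseteq I$, the *width* of $\alpha$ is $w_J(\alpha)=|\mathrm{supp}(\alpha)\setminus J|$. From now on
$$s=\min\{p,\;q+\lfloor\log_2k\rfloor\}.$$
Hidden constants depend only on $p$ and $k$. Time counts arithmetic operations and comparisons on real numbers.

## 2 Main Results

We proceed in three steps. We first show that a spike on many variables is far from low rank. We then deduce that entries of small width control all others. Next we use this to run elimination in sublinear time. The main theorem and its extension to spectral noise follow.

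**A flattening that detects spikes.** We construct a matrix of polynomials that has small rank at every point, although one of its coefficient matrices is invertible.

**Lemma 1.** *Let $m\ge0$ and $N=2^mm!$. There is an $N\times N$ matrix $\Psi$ of complex forms of degree $m+1$ in $z_0,\dots,z_m$ such that (1) $\operatorname{rank}\Psi(v)\le m!$ for every $v\in\mathbb C^{m+1}$, and (2) the matrix of coefficients of $z_0z_1\cdots z_m$ in $\Psi$ is invertible.*

*Proof.* For $m=0$ take $\Psi=(z_0)$. Let $m\ge1$, and fix distinct numbers $c_0,\dots,c_m$. For $v\in\mathbb C^{m+1}$, let $f_v$ be the univariate polynomial of degree at most $m$ with $f_v(c_j)=v_j$ for all $j$. The map $v\mapsto f_v$ is a linear isomorphism.

Call $v$ *regular* if $f_v$ has degree $m$ and distinct roots. The regular vectors form a nonempty Zariski open set. For regular $v$, let $\kappa(v)$ be the leading coefficient of $f_v$, and let $Z(v)\subset\mathbb C^m$ consist of the $m!$ orderings of its roots.

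*The matrix.* Consider two spaces of polynomials in $x=(x_1,\dots,x_m)$:
$$\mathcal A=\{g:\deg_{x_i}g\le2i-1\ \ \forall i\},\qquad\mathcal B=\{h:\deg_{x_i}h\le2(m-i)+1\ \ \forall i\}.$$
Both have dimension $N$. Let $V(x)=\prod_{i<j}(x_i-x_j)$. For $g$ and $h$ in bases of $\mathcal A$ and $\mathcal B$, and regular $v$, define
$$\Psi_{g,h}(v)=\kappa(v)^{m+1}\sum_{x\in Z(v)}\frac{g(x)h(x)}{V(x)}.\tag{1}$$

The sum is the antisymmetrization of $gh$ divided by $V$. It is therefore a symmetric polynomial in the roots, of degree at most $2m-(m-1)=m+1$ in each. Such a polynomial has total degree at most $m+1$ in the elementary symmetric polynomials. Up to sign, these are the coefficients of $f_v$ divided by $\kappa(v)$. Hence $\Psi_{g,h}$ is a form of degree $m+1$ in $v$.

Equation (1) writes $\Psi(v)$ as a sum of $m!$ matrices of rank one. This proves claim (1) for regular $v$, and for all $v$ by continuity.

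*The coefficient matrix.* For $a\in\mathbb C^{m+1}$ and $\sigma\in\{\pm1\}^m$, write $a^\sigma=(a_0,\sigma_1a_1,\dots,\sigma_ma_m)$. Choose $a$ with nonzero coordinates so that every $a^\sigma$ is regular. A generic $a$ will do.

The only monomial of degree $m+1$ that is odd in each of $z_1,\dots,z_m$ is $z_0\cdots z_m$. Its coefficient matrix is therefore
$$\frac1{2^ma_0\cdots a_m}\sum_\sigma\sigma_1\cdots\sigma_m\,\Psi(a^\sigma).\tag{2}$$
The $a^\sigma$ are pairwise non-proportional, so $Z=\bigcup_\sigma Z(a^\sigma)$ has exactly $N$ points. By (1), the matrix (2) equals $G^\top DH$. Here $D$ is diagonal and invertible, and $G,H$ are the $N\times N$ matrices evaluating the two bases on $Z$. It remains to show that $G$ and $H$ are invertible.

*Interpolation on $Z$.* Work on $Y=(\mathbb P^1)^m$, with coordinates $(x_i:y_i)$. Let $\nu_j=\prod_i(c_jy_i-x_i)$. At each point of $Y$, the vector $\nu$ lists the values at $c_0,\dots,c_m$ of the nonzero polynomial $c\mapsto\prod_i(cy_i-x_i)$, so $\nu\ne0$. The $m$ sections
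$$a_0^2\nu_j^2-a_j^2\nu_0^2\qquad(j=1,\dots,m)$$
of $\mathcal O(2,\dots,2)$ vanish together exactly when $\nu$ is proportional to some $a^\sigma$. Their common zero set is thus $Z$. It is finite, so the zero scheme is a complete intersection, and its length is $2^mm!$ by Bézout's theorem. This equals $|Z|$, so the scheme is reduced.

Let $L=\mathcal O(1,3,\dots,2m-1)$, so that $H^0(Y,L)=\mathcal A$. Put $L_j=L\otimes\mathcal O(-2j,\dots,-2j)$. The Koszul complex gives an exact sequence
$$0\to L_m\to\cdots\to L_2^{\oplus\binom m2}\to L_1^{\oplus m}\to L\to L|_Z\to0.$$
For $1\le j\le m$, the bundle $L_j$ has degree $-1$ on the $j$-th factor. All cohomology of $\mathcal O_{\mathbb P^1}(-1)$ vanishes, so all cohomology of $L_j$ vanishes by the Künneth formula.

Splitting the complex into short exact sequences shows that the kernel of $L\to L|_Z$ has no cohomology either. Hence $H^0(L)\to H^0(L|_Z)$ is an isomorphism, and $G$ is invertible. The same argument with $L=\mathcal O(2m-1,\dots,3,1)$ applies to $H$. ∎

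**Theorem 2** (Square-free spikes)**.** *For each $d$ there is $\theta_d\in(0,1)$ with the following property. Divide $d$ variables into $q$ nonempty groups, let $p_l$ be the size of group $l$, and let $\mathbf 1=(1,\dots,1)$. Every tensor $\mathbf S$ of this type with rank less than $2^{d-q}$ satisfies $\|\mathbf S-\mathbf e_{\mathbf 1}\|_\infty>\theta_d$.*

*Proof.* Let $\Psi$ be the Kronecker product of the matrices from Lemma 1, one for each group. Put $F=\prod_l(p_l-1)!$. Then $\Psi$ has $2^{d-q}F$ rows and columns, and rank at most $F$ at every point.

Apply a tensor to $\Psi$ entry by entry. If $\mathbf S$ has rank less than $2^{d-q}$, then $\mathbf S(\Psi)=\sum_r\lambda_r\Psi(v_r)$ is singular. On the other hand, $\mathbf e_{\mathbf 1}(\Psi)$ is the Kronecker product of the coefficient matrices, so it is invertible. Invertibility persists in a neighborhood of $\mathbf e_{\mathbf 1}$. There are finitely many ways to form the groups, so one $\theta_d$ serves for all. ∎

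The proof also applies to complex tensors. With $q=1$ and the identity behind (2), it shows that $x_1\cdots x_d$ has border Waring rank exactly $2^{d-1}$.

**Finding a large entry.** In the next lemma $J$ will be the set of pivots chosen so far. Entries of width zero appear on neither side of the inequality. This matters because they may be far larger than the residual we want to measure.

**Lemma 3.** *There is $K=K(p,k)$ such that, for every tensor $\mathbf S$ of rank at most $k$ and every $J\subseteq I$,*
$$\max_{w_J(\alpha)\ge1}|\mathbf S_\alpha|\;\le\;K\max_{1\le w_J(\alpha)\le s}|\mathbf S_\alpha|.$$

*Proof.* Assume $s<p$, since otherwise there is nothing to prove. Then $k<2^{s+1-q}$. Let $\theta=\theta_{s+1}$, $M=4^p$ and $W=(p+1)^p$.

Take any $\alpha^*$ of positive width with $\mathbf S_{\alpha^*}\ne0$. Restrict $\mathbf S$ to the variables in $\mathrm{supp}(\alpha^*)$, and number them $1,2,\dots$. There are at most $p$ variables and at most $M$ indices. The integers $\omega(\alpha)=\sum_i\alpha_i(p+1)^{i-1}$ are distinct and lie in $[0,W]$. For $\tau\ge0$ put
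$$\widetilde{\mathbf S}_\alpha=e^{\tau\omega(\alpha)}\mathbf S_\alpha.$$
This only rescales the variables, so $\widetilde{\mathbf S}$ has rank at most $k$.

For two nonzero entries, the logarithm of the ratio of their absolute values is affine in $\tau$, with a nonzero integer slope. It has absolute value below $\log(1/\theta)$ on an interval of length at most $2\log(1/\theta)$. There are fewer than $M^2/2$ pairs, so some $\tau\in[0,M^2\log(1/\theta)]$ avoids all these intervals. Fix this $\tau$.

Let $\alpha$ maximize $|\widetilde{\mathbf S}_\alpha|$ among indices of positive width. Every other entry of positive width then has absolute value at most $\theta|\widetilde{\mathbf S}_\alpha|$.

We claim that $w_J(\alpha)\le s$. Otherwise, choose a set $B$ of $s+1$ variables from $\mathrm{supp}(\alpha)$ as follows.

- If $\mathrm{supp}(\alpha)$ misses $J$, choose any $s+1$ variables.
- If it meets $J$, choose one variable in $J$ and $s$ outside $J$. At least one variable of $\mathrm{supp}(\alpha)\setminus J$ is then left out.

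Let $\beta$ range over exponent vectors on $B$ having the same degree as $\mathbf 1_B$ in each group. In both cases, every index $\alpha-\mathbf 1_B+\beta$ has positive width. Hence the tensor
$$\mathbf S'_\beta=\widetilde{\mathbf S}_{\alpha-\mathbf 1_B+\beta}\,/\,\widetilde{\mathbf S}_\alpha$$
is within $\theta$ of $\mathbf e_{\mathbf 1}$.

It also has rank at most $k$, because the factor $v_r^{\alpha-\mathbf 1_B}$ can be absorbed into $\lambda_r$. It has $s+1$ variables in at most $q$ groups, and $k<2^{s+1-q}$. This contradicts Theorem 2 and proves the claim.

Finally,
$$|\mathbf S_{\alpha^*}|\le|\widetilde{\mathbf S}_{\alpha^*}|\le|\widetilde{\mathbf S}_\alpha|\le\theta^{-M^2W}|\mathbf S_\alpha|.\qquad∎$$

**Elimination in sublinear time.** Subtracting an approximation from $\mathbf T$ could double the rank, which would cost another factor of $n$. Algorithm 1 changes variables instead, and this preserves rank. It maintains a pivot set $J$ and a basis of linear forms $u_i$. We write $u^\alpha=\prod_iu_i^{\alpha_i}$. The numbers $\mathbf T(u^\alpha)$ with $w_J(\alpha)\ge1$ serve as the residual.

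---

**Algorithm 1** NarrowPivoting$(\mathbf T,k)$

1. Set $J\leftarrow\emptyset$ and $u_i\leftarrow z_i$ for all $i\in I$.
2. For $t=0,1,2,\dots$:
   - (a) Save $(J,u)$ as $(J_t,u^{(t)})$. Let $\mu_t=\max\{|\mathbf T(u^\alpha)|:1\le w_J(\alpha)\le s\}$, with $\max\emptyset=0$. If $\mu_t=0$, go to step 3.
   - (b) Take a maximizing $\alpha$ and some $i_0\in\mathrm{supp}(\alpha)\setminus J$. Let $I_l$ be the group of $i_0$, and let $g_t=u^\alpha/u_{i_0}$.
   - (c) Choose $j\in I_l\setminus J$ maximizing $|\mathbf T(g_tu_j)|$. Set $h_t=u_j$ and $\pi_t=\mathbf T(g_th_t)$.
   - (d) If $|J\cap I_l|=k$, go to step 3.
   - (e) Add $j$ to $J$. For each $i\in I_l\setminus J$, set $u_i\leftarrow u_i-\big(\mathbf T(g_tu_i)/\pi_t\big)h_t$.
3. Choose the round $t$ with the smallest $\mu_t$. Set $\ell_i=z_i$ for $i\in J_t$, and $\ell_i=z_i-u_i^{(t)}$ otherwise.
4. Return the forms $\ell_i$ and the subtensor of $\mathbf T$ on $J_t$. They represent $\widehat{\mathbf T}_\alpha=\mathbf T(\ell^\alpha)$.

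---

Step (e) runs at most $qk$ times. At all times, $u_i-z_i$ is a combination of the at most $k$ pivot variables in the group of $i$. Each $\ell_i$ therefore involves only pivot variables, and the output is a Tucker decomposition whose core is a subtensor of the input.

By step (c), $|\pi_t|\ge\mu_t$ and every multiplier in step (e) has absolute value at most 1. Both the update and its inverse thus have coefficients of absolute sum at most 2 in each row. Put $\Lambda=2^{pqk}$. We obtain the following fact.

> (∗) A product of at most $p$ forms, taken from any rounds, expands into monomials in the forms of any given round with coefficients of absolute sum at most $\Lambda$.

This includes expansion in $z=u^{(0)}$.

**Lemma 4.** *Let $\mathbf T^*$ have rank at most $k$, and let $\epsilon=\|\mathbf T-\mathbf T^*\|_\infty$. Let $\rho_t$ be the maximum of $|\mathbf T((u^{(t)})^\alpha)|$ over all $\alpha$ with $w_{J_t}(\alpha)\ge1$. Then (1) $\rho_t=O(\mu_t+\epsilon)$ in every round, and (2) $\min_t\mu_t=O(\epsilon)$.*

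*Proof.* The tensor $\mathbf S_\alpha=\mathbf T^*((u^{(t)})^\alpha)$ has rank at most $k$, with points $(u_i^{(t)}(v_r))_{i\in I}$. By (∗), its entries differ from $\mathbf T((u^{(t)})^\alpha)$ by at most $\Lambda\epsilon$. Lemma 3 gives
$$\rho_t\le K(\mu_t+\Lambda\epsilon)+\Lambda\epsilon,$$
which is claim (1).

For claim (2), let $\mu=\min_t\mu_t$ and assume $\mu>\epsilon$. Then $\rho_t=O(\mu_t)$ for all $t$, and the loop ended in step (d). The last group considered was thus selected in $k+1$ rounds $t_0<\dots<t_k$. Define
$$X_{a,b}=\mathbf T(g_{t_a}h_{t_b})/\pi_{t_b},\qquad0\le a,b\le k.$$

The diagonal entries are 1. After round $t_a$ with $a<k$, every non-pivot form $u_i$ in this group satisfies $\mathbf T(g_{t_a}u_i)=0$. Later updates in the group only combine such forms. Hence $X_{a,b}=0$ for $a<b$.

Next expand $g_{t_a}h_{t_b}$ in the forms of round $t_b$. Every monomial contains $h_{t_b}$, which was not yet a pivot form. By (∗),
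$$|X_{a,b}|\le\Lambda\rho_{t_b}/\mu_{t_b}=O(1).$$
So $X$ has determinant 1 and bounded entries. Its smallest singular value is therefore at least some $c=c(p,k)>0$.

Define $X^*$ by replacing $\mathbf T$ with $\mathbf T^*$ in the numerators. Since $\mathbf T^*(gh)=\sum_r\lambda_rg(v_r)h(v_r)$, the matrix $X^*$ has rank at most $k$ and is singular. By (∗), the entries of $X-X^*$ have absolute value at most $\Lambda\epsilon/\mu$. Therefore $c\le(k+1)\Lambda\epsilon/\mu$. ∎

**Theorem 5** (Main)**.** *Fix $p_1,\dots,p_q$ and $k$. For every tensor $\mathbf T$, Algorithm 1 reads $O(n^s)$ entries, runs in $O(n^s)$ time, and returns $\widehat{\mathbf T}$ with*
$$\|\mathbf T-\widehat{\mathbf T}\|_\infty\le C_{p,k}\cdot\mathrm{OPT}_k(\mathbf T).$$
*In particular, it recovers every tensor of rank at most $k$ exactly.*

*Proof.* There are at most $qk+1$ rounds. Since $|J|\le qk$, only $O(n^s)$ indices have width at most $s$. Each $u_i$ has at most $k+1$ terms, so evaluating $\mathbf T$ on a product of $p$ forms reads at most $(k+1)^p$ entries. Step (a) makes $O(n^s)$ evaluations, and steps (c) and (e) make $O(n)$.

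For the error, consider the round $t$ chosen in step 3. The pivot variables and the pivot forms span the same space. Hence $\ell_i$ is obtained by writing $z_i$ in the basis $u^{(t)}$ and deleting the non-pivot terms. It follows that $z^\alpha-\ell^\alpha$ consists of the terms of positive width in the expansion of $z^\alpha$. By (∗) and Lemma 4,
$$|\mathbf T_\alpha-\widehat{\mathbf T}_\alpha|\le\Lambda\rho_t=O(\|\mathbf T-\mathbf T^*\|_\infty)$$
for every $\mathbf T^*$ of rank at most $k$. Take the infimum over $\mathbf T^*$. ∎

**Remark 6** (Rank-$k$ output)**.** Restriction does not increase rank. So for any $\gamma>0$, some tensor $\mathbf G$ of rank at most $k$ is within $\mathrm{OPT}_k(\mathbf T)+\gamma$ of the returned core. Finding one is a semialgebraic optimization problem whose size does not depend on $n$, and it can be solved by quantifier elimination [3].

The tensor $\alpha\mapsto\mathbf G(\ell^\alpha)$ has rank at most $k$, and its components take $O(n)$ time to write down. The coefficients of $\ell^\alpha$ have absolute sum at most $\Lambda$, so its error is $O(\mathrm{OPT}_k(\mathbf T)+\gamma)$. Some additive term is unavoidable, because $\mathrm{OPT}_k$ can be zero without being attained.

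**Noise bounded in spectral norm.** After Algorithm 1, the residual has no large entries, so uniform sampling becomes effective. In the next theorem $q=1$, and tensors are regarded as full $n\times\dots\times n$ arrays. We write $\|\mathbf E\|_2$ for the maximum of $\mathbf E(x_1,\dots,x_p)$ over unit vectors.

We use two standard results.

- *Matrix Chernoff* [22]. Suppose independent $n\times n$ matrices satisfy $0\preceq X_i\preceq\xi I$ and $\mathbb E\sum_iX_i=I$. Then $\frac12I\preceq\sum_iX_i\preceq\frac32I$, except with probability $2ne^{-1/(12\xi)}$.
- *Subspace iteration* [12, Corollary 10.10]. Given an $n\times b$ matrix $A$ and a fixed $r$, one can find in $O(nb\log n)$ time an orthogonal projector $P$ of rank $O(r)$ such that $\|(I-P)A\|_2=O(\sigma_{r+1}(A))$ with probability $0.99$.

**Theorem 7** (Spectral noise)**.** *Fix $p\ge2$ and $k$. Let $\mathbf T=\mathbf T^*+\mathbf E$ be symmetric, where $\mathbf T^*$ has symmetric rank at most $k$ and $\|\mathbf E\|_2\le\epsilon$. For any integer $1\le b\le n^2$, one can compute in $O(n^s+nb\log n)$ time a tensor $\widetilde{\mathbf T}$, in Tucker form with a core of dimension $O(k)$, such that with probability at least $0.9$,*
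$$\|\widetilde{\mathbf T}-\mathbf T^*\|_F=O(\zeta),\qquad\zeta=\epsilon\sqrt{n^p\log n/b}.$$

*Proof.* Run Algorithm 1. If $\epsilon=0$ it is exact, so assume $\epsilon>0$. Put $\mathbf R=\mathbf T-\widehat{\mathbf T}$ and $\mathbf D=\mathbf T^*-\widehat{\mathbf T}$. Since $\|\mathbf E\|_\infty\le\epsilon$, Theorem 5 gives $\|\mathbf R\|_\infty=O(\epsilon)$. Each entry of $\mathbf R$ is available in constant time.

Let $R=D+E$ be the $n\times n^{p-1}$ unfoldings. The matrix $D$ has rank at most $2k$. The matrix $E$ consists of $n^{p-2}$ square blocks, each of norm at most $\epsilon$. Hence
$$\sigma_{2k+1}(R)\le\|E\|_2\le\epsilon n^{(p-2)/2}=O(\zeta).$$

Form $A$ from $b$ independent uniform columns of $R$, scaled by $\sqrt{n^{p-1}/b}$. Then $\mathbb E[AA^\top]=RR^\top$, and each column of $A$ has squared norm $O(\zeta^2/\log n)$.

Let $\lambda$ be a large constant times $\zeta^2$. Apply matrix Chernoff to $AA^\top+\lambda I$, conjugated by $(RR^\top+\lambda I)^{-1/2}$, with $\lambda I$ split into small deterministic summands. With probability $0.99$,
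$$\tfrac12(RR^\top+\lambda I)\preceq AA^\top+\lambda I\preceq\tfrac32(RR^\top+\lambda I).$$

The upper bound gives $\sigma_{2k+1}(A)=O(\zeta)$. Subspace iteration then finds $P$ with $\|(I-P)A\|_2=O(\zeta)$, and the lower bound gives $\|(I-P)R\|_2=O(\zeta)$. Subtracting $E$ and using the rank of $D$, we get $\|(I-P)D\|_F=O(\zeta)$. By symmetry this holds in every mode, so
$$\|\mathbf D-P^{\otimes p}\mathbf D\|_F=O(\zeta).$$

In a product orthonormal basis, $P^{\otimes p}\mathbf D$ has $O(1)$ coefficients. Each is within $\epsilon$ of the corresponding coefficient of $\mathbf R$. The latter has an unbiased estimate from $b$ uniform entries, with variance at most $n^p\|\mathbf R\|_\infty^2/b=O(\zeta^2)$. By Chebyshev's inequality, all estimates have error $O(\zeta)$ with probability $0.99$. Add the resulting tensor to $\widehat{\mathbf T}$. ∎

For $\epsilon=O(n^{-(p-1)/2})$, taking $b=\lceil n\log n/\delta^2\rceil$ gives the bound stated in Section 1.1.

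## 3 Optimality

### 3.1 Setup and Hard Instances

Our lower bounds apply to a very weak guarantee. Call a randomized algorithm an *approximation algorithm* if, on every input $\mathbf T$, with probability at least $2/3$ it outputs some tensor $\widehat{\mathbf T}$ with
$$\|\mathbf T-\widehat{\mathbf T}\|_\infty\le C_n\cdot\mathrm{OPT}_k(\mathbf T)+\tfrac13.$$
Here $C_n$ is any finite function of $n$, and the output may have any rank.

For $q\le d\le p$, fix integers $1\le d_l\le p_l$ with sum $d$. In group $l$, choose one *head* variable and $d_l-1$ other *tail* variables. Give each tail exponent 1 and the head exponent $p_l-d_l+1$. Let $\mathcal H_d$ be the set of indices obtained in this way. Then $|\mathcal H_d|=\Omega(n^d)$.

**Lemma 8.** *For $\alpha\in\mathcal H_d$ and $0<\tau\le1$, there is a tensor $\mathbf S^\tau$ of rank at most $2^{d-q}$ with $\|\mathbf S^\tau-\mathbf e_\alpha\|_\infty\le\tau^2$. If $d=p$, then $\mathbf S^\tau=\mathbf e_\alpha$.*

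*Proof.* For $\sigma\in\{\pm1\}^{d-q}$, let $v_\sigma$ equal 1 on the heads, $\tau\sigma_j$ on the $j$-th tail, and 0 elsewhere. Set
$$\mathbf S^\tau(P)=(2\tau)^{-(d-q)}\sum_\sigma\Big(\prod_j\sigma_j\Big)P(v_\sigma).$$
An entry vanishes unless it involves only heads and tails and every tail has odd exponent. In that case it equals $\tau^{e-(d-q)}$, where $e$ is the total degree in the tails.

If every tail has exponent 1, the index is $\alpha$ and the entry is 1. Otherwise the entry is at most $\tau^2$. When $d=p$, group $l$ has $p_l-1$ tails, so no tail can have exponent 3 or more. ∎

### 3.2 Results

**Theorem 9** (Lower bound)**.** *For fixed $p_1,\dots,p_q$ and $k$, every approximation algorithm makes $\Omega(n^s)$ queries. If $k\ge2^{p-q}$, then $\Omega(n^p)$ queries are needed even when the input is promised to have rank at most $k$.*

*Proof.* Since $2^{s-q}\le k$, Lemma 8 gives $\mathrm{OPT}_k(\mathbf e_\alpha)=0$ for all $\alpha\in\mathcal H_s$. No output is then valid for both $\mathbf e_\alpha$ and the zero tensor.

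Suppose the algorithm makes fewer than $|\mathcal H_s|/3$ queries. On the zero input, some $\alpha\in\mathcal H_s$ is queried with probability less than $1/3$. With the same random choices, the runs on $0$ and on $\mathbf e_\alpha$ coincide unless $\alpha$ is queried. So on input $\mathbf e_\alpha$, the output is valid for $0$ with probability greater than $1/3$. This is a contradiction.

If $k\ge2^{p-q}$, then $s=p$, and all these inputs have rank at most $k$ by Lemma 8. ∎

Below the threshold, this proof uses inputs that are limits of rank-$k$ tensors. For $q=1$ and $p-s$ even, noiseless inputs suffice. In that case the head also has odd exponent in every nonzero entry of $\mathbf S^1$, so each such entry involves exactly the $s$ chosen variables. The same argument then applies with $\mathbf S^1$ in place of $\mathbf e_\alpha$. For $p-s$ odd, using $s-1$ variables gives $\Omega(n^{s-1})$. We do not determine the exponent for noiseless inputs in that case.

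**Theorem 10** (Non-adaptive queries)**.** *For fixed $p_1,\dots,p_q$ and $k$, approximation algorithms that choose all queries in advance have query complexity $\Theta(n^{\min\{p,s+1\}})$.*

*Proof.* For the upper bound, read all entries involving at most $\min\{p,s+1\}$ variables. Among limits of tensors of rank at most $k$, output one that minimizes the largest error on these entries. Lemma 3 extends to limits by continuity. With $J=\emptyset$, it shows that the sublevel sets of this objective are compact, so a minimizer $\widehat{\mathbf T}$ exists.

Let $\mathbf T^*$ have rank at most $k$, and let $\epsilon=\|\mathbf T-\mathbf T^*\|_\infty$. The difference $\widehat{\mathbf T}-\mathbf T^*$ is a limit of tensors of rank at most $2k$, and it has absolute value at most $2\epsilon$ on the entries read. Lemma 3 for rank $2k$ gives $\|\widehat{\mathbf T}-\mathbf T^*\|_\infty=O(\epsilon)$.

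For the lower bound, Theorem 9 lets us assume $s<p$. With fewer than $|\mathcal H_{s+1}|/3$ queries, some $\alpha\in\mathcal H_{s+1}$ is queried with probability less than $1/3$, whatever the input. Choose $\tau$ with $C_n\tau^2<1/3$. The tensor of Lemma 8 has rank at most $2k$, so it splits as $\mathbf S^\tau=\mathbf S_+-\mathbf S_-$ with both ranks at most $k$.

The inputs $\mathbf S_+$ and $\mathbf S_+-\mathbf e_\alpha$ have $\mathrm{OPT}_k$ equal to $0$ and at most $\tau^2$, respectively. They differ only at $\alpha$, where they differ by 1. So no output is valid for both, and we conclude as in Theorem 9. ∎

**Remark 11** (Choice of norm)**.** Theorem 5 has no analogue in Frobenius or spectral norm, even for $q=k=1$ and $p\ge2$. For a set $A\subseteq[n]$ of size $m$, let $\mathbf T$ equal 1 on tuples of $p$ distinct elements of $A$, and 0 elsewhere. In either norm, its size is $(1-O(1/m))\,m^{p/2}$, while its distance from $\mathbf 1_A^{\otimes p}$ is $O(m^{(p-1)/2})$.

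Given any constant approximation factor, choose a large constant $m$. Then $0$ is not a valid output for $\mathbf T$, although it is the only valid output for the zero tensor. For a random $A$, a fixed query finds a nonzero entry with probability at most $(m/n)^p$. Hence $\Omega(n^p)$ queries are needed.
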